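# Capacity of Sub-Nyquist Receivers with Polynomial Front Ends

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A wideband receiver that samples below the Nyquist rate may pass its input through a nonlinear analog circuit ahead of the converter. This report determines, up to absolute constant factors, how much information such a receiver can obtain. The input is a signal of power $\mathsf P$ in white Gaussian noise of spectral density $N_0/2$. The front end is any non-adaptive Volterra (polynomial) system of order $D$, with unlimited bandwidth and memory. Its output is sampled at rate $f_s$ with infinite precision.

We prove that the capacity, optimized over front ends, is within constant factors of Shannon's formula $W\log(1+\mathsf P/N_0W)$ with $W=Df_s/2$. Nonlinear order and sampling rate are therefore exchangeable, and only their product matters. At high signal-to-noise ratio, the gain over linear sampling is a factor between $\lceil D/2\rceil$ and $D$. For a single sample it is exactly $\lceil D/2\rceil$.

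We also prove that $m$ polynomials of degree $D$ never reconstruct a Gaussian signal with smaller mean squared error than the best $O(mD)$ linear samples. The upper bounds do not depend on the input dimension. They are proved by running Brownian motion on the complex level sets of the front end.

## 1. INTRODUCTION

Surveillance and communications receivers often watch a band much wider than their analog-to-digital converter (ADC) can digitize. An analog circuit must then reduce many degrees of freedom to few, and this circuit is usually linear. The Analog-to-Information study of Forsythe, Goodman, Green, Miller, Raz and Jackson [1] proposed making it nonlinear on purpose. Their NoLAff receiver adds a probe, applies a cubic, filters, and samples slowly. They expected the distortion products to reveal more about the signal than linear processing would. The study tested this by simulation and bounded the error of one decoder. It did not settle how much information a slow converter can obtain through a nonlinear front end.

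For linear front ends the limits are known. Chen, Eldar and Goldsmith [2, 3] found the capacity of sampled Gaussian channels. Kipnis, Goldsmith, Eldar and Weissman [4] found the corresponding limits for Gaussian sources. With unrestricted nonlinearity the sampling rate imposes no limit, because one real number can store many, as Shannon discussed [5]. Shirani and Aghasi [6] showed that polynomial analog operations can increase the capacity of receivers with one-bit converters. In that setting the number of output bits supplies an upper bound.

The case of finite order and exact samples lies between these. We know of no earlier capacity bound for it beyond that of the unsampled channel. Quantitative Sard theorems [7] control the images of polynomial maps, but their constants depend on the dimensions. White noise has infinitely many dimensions, and capacity is a limit over long blocks. A useful bound therefore cannot lose even a logarithm of the input dimension or of the block length in each sample.

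**Polynomial Front Ends** Consider $m$ samples, each a polynomial of degree at most $D$ in a signal of energy $P$ plus unit white Gaussian noise. Theorem 1 shows that, when bandwidth is unrestricted, the largest mutual information is within absolute constant factors of

$$mD\,\log\Big(1+\frac{P}{mD}\Big).$$

Section 2 attains this with a memoryless polynomial followed by a linear filter, the same arrangement as in NoLAff. A cubic already doubles the high-SNR capacity of linear sampling.

**Performance Bounds: Capacity** The main work is the converse in Section 3.1. A real level set of a polynomial map can be small, and can single out the transmitted signal. The complex level set through the same point is always large. We use this to build one output density that fits every signal.

Three earlier ideas enter. Restricting a polynomial to a random Gaussian circle and counting roots is Kane's method [8]; we use spheres of higher dimension. The heat kernel comparison in Lemma 2 is that of Cheng, Li and Yau [9], and we include its short proof. Klartag [10] used a related stochastic process to show that complex analytic sets have large Gaussian neighborhoods.

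**Performance Bounds: Reconstruction** Section 3.2 carries the result to continuous time, and the converse to colored channels. Section 3.3 shows that $m$ polynomials of degree $D$ explain at most $O(mD)$ of the total variance of white Gaussian noise in any dimension. Section 3.4 finds the exact high-SNR gain for one sample.

## 2. POLYNOMIAL FRONT ENDS

### 2.1 RECEIVER MODEL

The receiver observes

$$Y=Q(S+Z),\qquad Z\sim N(0,I_n),\qquad \mathbb E|S|^2\le P, \tag{1}$$

where the signal $S\in\mathbb R^n$ is independent of $Z$. A *front end of order $D$* is a map $Q:\mathbb R^n\to\mathbb R^m$ whose components are real polynomials of degree at most $D$. The coefficients are unrestricted. The model thus includes time variation, arbitrary memory, mixers, nonuniform sampling, and probes of any strength. It excludes front ends that are reprogrammed in response to the samples.

Logarithms are natural. The letters $c$ and $C$ denote positive absolute constants that may change from line to line, and $C_D$ depends only on $D$. We write

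$$N=mD,\qquad p=P/m,\qquad r=\lceil D/2\rceil .$$

**Theorem 1.** *Let $m,D\ge1$ and $P\ge0$.*

*(a) For every $n$, every front end of order $D$, and every signal as in (1),*

$$I(S;Y)\le \frac N2\log\Big(1+\frac PN\Big)+CN \tag{2}$$

*and*

$$I(S;Y)\le CN\log\Big(1+\frac PN\Big). \tag{3}$$

*(b) If $n\ge CmD^2\log(2+P/N)$, some front end of order $D$ and some signal satisfy $I(S;Y)\ge cN\log(1+P/N)$.*

*(c) Fix $D$ and let $p\to\infty$. If $n\ge mD\log_2p$, some front end of order $D$ and some signal satisfy*

$$I(S;Y)\ge m\Big(\frac r2\log p-C_D\log\log p\Big).$$

*For $m=1$, every $n$, every front end of order $D$ and every signal satisfy $I(S;Y)\le \frac r2\log p+C_D\log\log p$.*

The first term of (2) is the capacity of $N$ linear samples. Quantization, ADC noise and digital equalization cannot increase $I(S;Y)$. Part (a) also holds with a random probe or interferer of any power that is independent of $(S,Z)$. To see this, reveal it to the receiver and absorb it into $Q$.

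### 2.2 UNDERSAMPLING BY SLICING AND WEIGHTING

This section proves (b) and the lower bound in (c). Independent copies on disjoint coordinates add their information, so it suffices to treat one sample with energy $p$.

**The Slicer** Let

$$\phi(x)=r\binom{2r-1}{r}\int_0^x w^{r-1}(1-w)^{r-1}\,dw .$$

This polynomial has degree $2r-1\le D$ and satisfies $\phi(1-x)=1-\phi(x)$. Bounding the integrand gives

$$|\phi(x)|\le(8|x|)^r,\qquad |\phi(1+x)-1|\le(8|x|)^r\qquad(|x|\le1). \tag{4}$$

For $D=3$ it is $3x^2-2x^3$.

**Encoding** The message is a uniform integer in $\{0,\dots,M^\ell-1\}$, with base-$M$ digits $d_0,\dots,d_{\ell-1}$. Use coordinates $x_{l,j}$ with $0\le l<\ell$ and $1\le j<M$. Transmit $a=\sqrt{p/\ell}$ in coordinate $(l,j)$ if $d_l=j$, and zero otherwise. The energy is at most $p$. The front end is

$$Q(x)=\sum_{l,j} jM^l\,\phi(x_{l,j}/a).$$

Without noise, its output is the message.

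**Decoding** The weights sum to less than $M^{\ell+1}/2$. Suppose that every noise coordinate has magnitude at most $\zeta$ and that

$$M^{\ell+1}\le (a/8\zeta)^r. \tag{5}$$

Then (4) shows that rounding $Y$ recovers the message. The noise condition fails with probability at most $\delta=2\ell Me^{-\zeta^2/2}$. Under (5), Fano's inequality gives

$$I(S;Y)\ge(1-\delta)\,\ell\log M-\log2. \tag{6}$$

*Proof of (b).* Put $\gamma=p/r$. First assume $\gamma\ge\gamma_0$, a large absolute constant. Choose

$$M=2r,\qquad \ell=\Big\lceil\frac{r\log\gamma}{16\log M}\Big\rceil,\qquad \zeta^2=2\log(8\ell M).$$

Then $\delta=1/4$. Since $r\ge\log M$, we have $\ell\le r\log\gamma/(8\log M)$. Consequently

$$M^{\ell+1}\le\gamma^{r/4},\qquad a^2\ge\frac{8\gamma\log M}{\log\gamma},\qquad \zeta^2\le4\log M+2\log\log\gamma\le\log M\log\gamma .$$

Thus $(a/8\zeta)^2\ge\gamma/(8\log^2\gamma)\ge\gamma^{1/2}$, and (5) holds. By (6),

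$$I(S;Y)\ge cr\log\gamma\ge c'D\log(1+p/D).$$

The number of coordinates used is at most $\ell M\le Cr^2\log\gamma$.

If $\gamma<\gamma_0$, use the scheme for $\gamma_0$ with probability $\gamma/\gamma_0$, and transmit zero otherwise. Mutual information is concave in the input law, so $I(S;Y)\ge cp\ge cD\log(1+p/D)$. ∎

*Proof of the lower bound in (c).* Take $M=2$ and $\zeta^2=\log p$. Let $\ell$ be the largest integer with $2^{\ell+1}\le(p/(64\ell\log p))^{r/2}$, which is condition (5). Then $\ell\log2=\frac r2\log p-O_D(\log\log p)$ and $\delta\ell\to0$. The scheme uses $\ell\le D\log_2p$ coordinates, and (6) gives the claim. ∎

## 3. PERFORMANCE BOUNDS

### 3.1 CAPACITY

#### 3.1.1 Summary of Results

This section proves Theorem 1(a). Inequality (3) follows from (2) when $P\ge N$. When $P\le N$ it follows from the unsampled bound $I(S;S+Z)\le P/2$. Only (2) needs proof.

For a complex matrix $A$, let $\operatorname{vol}A=\det(AA^*)^{1/2}$. This is the Euclidean norm of the vector of its full-row minors. For a polynomial map $F$, put $J_F=\operatorname{vol}F'$, at real or complex points. Throughout, $B$ and $B'$ are independent circular complex Gaussian vectors with independent coordinates of unit mean square. Integrals over manifolds use Hausdorff measure.

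The proof has three parts.

1. Every polynomial map $F$ has a reference density $q$ such that $-\log q(F(x))$ is controlled by $|x|^2+\mathbb E\log J_F(x+B)$ (Lemmas 1 and 2).
2. Applied directly, the term $|x|^2$ would include the noise energy $n$. We avoid this by telling the receiver a random subspace, spanned by $m+2$ vectors, that contains the noise.
3. The noise left in that subspace gives the output an entropy governed by the real Jacobian (Lemma 4). Lemma 3 compares the real and complex Jacobians, which then cancel.

#### 3.1.2 Details

**Lemma 1.** *Let $\Sigma\subset\mathbb R^\nu$ be the set of common zeros of $k$ real polynomials of degree at most $\Delta$ at which their gradients are independent. Then*

$$\int_\Sigma\pi^{-(\nu-k)/2}e^{-|w|^2}\,dw\le\Delta^k .$$

*Proof.* Consider the sphere of radius $\sqrt{L/2}$ in $\mathbb R^\nu\times\mathbb R^{L-\nu}$. Its points $(w,w')$ with $w\in\Sigma$ and $w'\ne0$ form a submanifold $\Sigma_L$ of codimension $k$.

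Divide the volume of $\Sigma_L$ by the volume of a great subsphere of the same dimension. By the spherical Crofton formula [11], the ratio is half the mean number of points in which $\Sigma_L$ meets a uniformly random great $k$-sphere. These intersections are almost surely transversal, so Bézout's theorem bounds their number by $2\Delta^k$.

The projection $\Sigma_L\to\Sigma$ is 1-Lipschitz, and its fibers are spheres of radius $(L/2-|w|^2)^{1/2}$. The coarea formula therefore gives

$$\int_\Sigma\frac{|\mathbb S^{L-\nu-1}|\,(L/2-|w|^2)_+^{(L-\nu-1)/2}}{|\mathbb S^{L-k-1}|\,(L/2)^{(L-k-1)/2}}\,dw\le\Delta^k .$$

As $L\to\infty$, the integrand tends to $\pi^{-(\nu-k)/2}e^{-|w|^2}$. Apply Fatou's lemma. ∎

**Lemma 2.** *Let $F:\mathbb C^\nu\to\mathbb C^k$, $\nu>k$, be a polynomial map of degree at most $\Delta$ with real coefficients. There is a function $q\ge0$ on $\mathbb R^k$ with $\int q\le1$ such that*

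$$-\log q(F(x))\le|x|^2+\mathbb E\log J_F(x+B)+k\log(\sqrt\pi\,\Delta) \tag{7}$$

*for every $x\in\mathbb R^\nu$ whose complex level set contains no zero of $J_F$.*

*Proof.* Let $\Phi_\sigma(w)=(\pi\sigma)^{-(\nu-k)}e^{-|w|^2/\sigma}$ and $\Gamma_y=\{w\in\mathbb C^\nu:F(w)=y,\ J_F(w)>0\}$. Define

$$q(y)=(\sqrt\pi\,\Delta)^{-k}\int_{\Gamma_y}\frac{\Phi_1(w)}{J_F(w)}\,dw .$$

*Total mass.* The set $\Sigma=\{\operatorname{Im}F=0,\ J_F>0\}$ has real codimension $k$ in $\mathbb R^{2\nu}$. Lemma 1 gives $\int_\Sigma\Phi_1\le(\sqrt\pi\Delta)^k$.

At a point of $\Sigma$, put $H=(F'F'^*)^{-1}$. The shortest tangent vector that $F'$ maps to a real vector $e$ has squared length $e^THe=e^T(\operatorname{Re}H)e$. Hence the coarea Jacobian of $F:\Sigma\to\mathbb R^k$ is $\det(\operatorname{Re}H)^{-1/2}$. Since $\operatorname{Re}H=(H+\bar H)/2$ and $\log\det$ is concave, this Jacobian is at most $\det(H)^{-1/2}=J_F$. The coarea formula now gives $\int q\le1$.

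*Brownian motion on the level set.* Fix $x$ as in the statement and let $\Gamma=\Gamma_{F(x)}$. This is a closed complex submanifold. Let $\Pi(z)$ be the orthogonal projector onto $\ker F'(z)$, which is smooth where $J_F>0$. Let $B_\tau$ be complex Brownian motion with $B_1$ distributed as $B$, and solve

$$dz_\tau=\Pi(z_\tau)\,dB_\tau,\qquad z_0=x .$$

Because $F$ is holomorphic and $\Pi$ is complex linear, Itô's formula for $F(z_\tau)$ has no second-order term. Its first-order term vanishes because $F'\Pi=0$. So the process stays on $\Gamma$.

The coefficients are bounded and $\Gamma$ is closed. The process therefore exists for all time, and it is a martingale with finite moments of every order. Its generator is $\frac14\nabla^2_\Pi$, where $\nabla^2_\Pi$ denotes the trace of the real Hessian over the range of $\Pi$. We need two comparisons with free Brownian motion.

*First comparison.* For every continuous $f\ge0$ on $\Gamma$,

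$$\mathbb Ef(z_1)\le\int_\Gamma f(w)\,\Phi_1(x-w)\,dw. \tag{8}$$

Differentiation in $z$ gives

$$\Big(\tfrac14\nabla^2_\Pi-\partial_\sigma\Big)\Phi_\sigma(z-w)=-\frac{|(I-\Pi)(z-w)|^2}{\sigma^2}\,\Phi_\sigma(z-w)\le0 .$$

So $\Phi_{1+\delta-\tau}(z_\tau-w)$ is a supermartingale on $0\le\tau\le1$ for each $\delta>0$. Thus $\mathbb E\Phi_\delta(z_1-w)\le\Phi_{1+\delta}(x-w)$.

Integrate this against a compactly supported $f$ and let $\delta\to0$. Since $\Gamma$ is smooth of real dimension $2(\nu-k)$, we have $\int_\Gamma f(w)\Phi_\delta(z-w)\,dw\to f(z)$ for $z\in\Gamma$. Fatou's lemma gives (8) for such $f$. Monotone convergence gives the general case.

*Second comparison.* We claim that

$$\mathbb E\log J_F(z_1)\le\mathbb E\log J_F(x+B). \tag{9}$$

The function $\psi=\frac12\log(J_F^2+\delta)$ is the logarithm of the norm of a holomorphic vector. It is therefore plurisubharmonic, meaning that its Hessian has nonnegative trace on every complex subspace. It is also smooth, with polynomially bounded derivatives.

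The same properties hold for $\psi_\sigma(z)=\mathbb E\psi(z+B_\sigma)$. Hence

$$\tfrac14\nabla^2_\Pi\psi_\sigma\le\tfrac14\nabla^2\psi_\sigma=\partial_\sigma\psi_\sigma .$$

So $\psi_{1-\tau}(z_\tau)$ is a supermartingale, and $\mathbb E\psi(z_1)\le\psi_1(x)$. Letting $\delta\downarrow0$ proves (9).

*Conclusion.* Apply (8) to $f(w)=\exp(|w-x|^2-|w|^2)/J_F(w)$. The exponent equals $|x|^2-2\operatorname{Re}x^Tw$, and its mean at $w=z_1$ is $-|x|^2$. Jensen's inequality gives

$$\int_\Gamma\frac{\Phi_1}{J_F}\ \ge\ \mathbb Ef(z_1)\ \ge\ \exp\big(-|x|^2-\mathbb E\log J_F(z_1)\big).$$

Together with (9), this proves (7). ∎

**Lemma 3.** *Let $u\in\mathbb C^l$, $l\ge2$, satisfy $u^Tu=1$. There is a complex matrix $R$ with the following properties.*

- *$R^TR=I$ and $\|R^{-1}\|\le\sqrt2|u|$.*
- *$R^{-1}u$ is a real unit vector.*
- *If $G$ is a real standard Gaussian $n\times l$ matrix and $f$ is a nonzero complex vector-valued polynomial of degree at most $d$, then*

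$$\mathbb E\log|f(GR)|\le\mathbb E\log|f(G)|+d\log(\sqrt2|u|).$$

*Proof.* Write $u=e_1\cosh\alpha+ie_2\sinh\alpha$, with $e_1,e_2$ real and orthonormal and $\alpha\ge0$. Then $\cosh2\alpha=|u|^2$, so $e^\alpha\le\sqrt2|u|$. Let $R(\theta)$ rotate $e_1$ toward $e_2$ by the angle $\theta$, and put $R=R(i\alpha)$. Then $Re_1=u$, $R^TR=I$ and $\|R^{-1}\|=e^\alpha$.

For fixed $G$, we have $f(GR(\theta))=e^{-id\theta}g(e^{i\theta})$ for a vector-valued polynomial $g$. Since $\log|g|$ is subharmonic, its mean on the circle of radius $e^{-\alpha}$ is at most its mean on the unit circle. Thus the average of $\log|f(GR(\theta)R)|$ over real $\theta$ exceeds that of $\log|f(GR(\theta))|$ by at most $d\alpha$. Take expectations, and use that $GR(\theta)$ has the law of $G$. ∎

**Lemma 4.** *Let $\eta$ have density $\varphi$ on an open subset of $\mathbb R^k$. Let $f$ be a smooth map into $\mathbb R^k$ with $\det f'(\eta)\neq0$ almost surely, and with at most $K$ regular preimages of each point. Then $f(\eta)$ has a density $\omega$. When the expectations on the right are finite,*

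$$\mathbb E\log\omega(f(\eta))\le\mathbb E\log\varphi(\eta)-\mathbb E\log|\det f'(\eta)|+\log K .$$

*Proof.* The area formula gives the density. It also gives

$$\mathbb E\,\frac{\omega(f(\eta))\,|\det f'(\eta)|}{\varphi(\eta)}\le K\int\omega=K.$$

Apply Jensen's inequality. ∎

**Proof of (2).**

*Step 1: reductions.* Mutual information is lower semicontinuous under weak convergence of the joint law. We may therefore assume that $S$ takes finitely many values. We may also append $m$ coordinates $x'$ that carry only noise, and replace $Q(x)$ by $Q(x)+\varepsilon x'$. After this change, $J_Q>0$ on all of $\mathbb C^n$. Put

$$t=1+P/N,\qquad \Lambda=\mathbb E\log J_Q(S+Z).$$

The logarithm of the modulus of a nonzero polynomial is Gaussian integrable. So $\Lambda$ and the mean log-Jacobians below are finite.

*Step 2: revealing a subspace.* Let $k=m+1$ and $\eta\sim N(0,I_k)$. Define

$$v=\eta/\sqrt k,\qquad \rho=1+v^Tv,\qquad u=(2v,\ 1-v^Tv)/\rho,\qquad T=\partial u/\partial\eta .$$

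This is inverse stereographic projection. The identities $u^Tu=1$ and $u^TT=0$ also hold for complex $\eta$ with $\rho\ne0$. For real $\eta$ we have $T^TT=4I/(k\rho^2)$.

Let $V$ be a standard Gaussian $n\times(k+1)$ matrix, with $S,\eta,V$ independent. Then $Vu$ is standard Gaussian and independent of $(S,\eta)$, so we may take $Z=Vu$. For fixed $V$, define

$$F(\xi,\eta)=\big(\rho^D\,Q(\sqrt t\,\xi+Vu),\ \rho\big).$$

This is a polynomial map with $k$ outputs. Its total degree is at most $3D$, and its degree in $\eta$ is at most $2D$.

The vector $Y'=F(S/\sqrt t,\eta)$ determines $Y$. On its complex level set, $\rho$ is a constant that almost surely exceeds 1. Hence $v\ne0$ there, and $J_F>0$ because $J_Q>0$. Lemma 2 thus applies, and we call its reference density $q_V$.

Let $\omega(\cdot\mid S,V)$ be the conditional density of $Y'$, which exists by Step 3. Since $\int q_V\le1$,

$$I(S;Y)\le I(S;Y'\mid V)\le\mathbb E\log\omega(Y'\mid S,V)-\mathbb E\log q_V(Y'). \tag{10}$$

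*Step 3: the first term.* Subtract multiples of the last row of $F'$ from the other rows. This removes the derivatives of the factor $\rho^D$ and preserves all full-row minors.

The gradient of $\rho$ is $2\eta/k$. On $\eta^\perp$, the map $VT$ is $2/(\rho\sqrt k)$ times a standard Gaussian $n\times m$ matrix independent of $(S,\eta,Z)$. Therefore

$$|\det\partial_\eta F|=\rho^{N-m}\,\frac{2|\eta|}{k}\Big(\frac2{\sqrt k}\Big)^mJ_Q(S+Z)\,|\det G_m|,$$

where $G_m$ is a standard Gaussian $m\times m$ matrix. We have $\rho\ge1$ and

$$\mathbb E\log|\det G_m|=\tfrac12\sum_{j=1}^m\mathbb E\log\chi_j^2\ge\tfrac m2\log m-Cm.$$

Hence $\mathbb E\log|\det\partial_\eta F|\ge\Lambda-Cm$.

By Bézout's theorem, Lemma 4 applies conditionally on $(S,V)$ with $K=(2D)^k$. The Gaussian density is at most 1, so

$$\mathbb E\log\omega(Y'\mid S,V)\le-\Lambda+CN. \tag{11}$$

*Step 4: the second term.* The point $(S/\sqrt t,\eta)$ has mean squared norm at most $P/t+k\le3N$. Lemma 2 gives

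$$-\mathbb E\log q_V(Y')\le CN+\mathbb E\log J_F(S/\sqrt t+B,\ \eta+B'). \tag{12}$$

From now on, evaluate $v,\rho,u,T$ at the complex point $\eta+B'$. Put $b=1+|v|^2$ and $\kappa=b/|\rho|\ge1$. Then $\mathbb Eb=3$. By the sub-mean-value inequality, the average of $\log|\rho|$ over $B'$ is at least its value at $B'=0$, which is nonnegative. Thus

$$\mathbb E\log\kappa\le\mathbb E\log b\le\log3. \tag{13}$$

Using $2|v|\le b$, we obtain $|u|\le\sqrt2\kappa$. Moreover

$$\frac{\partial u}{\partial v}=\frac2\rho\begin{pmatrix}I\\-v^T\end{pmatrix}-\frac2\rho\,uv^T$$

has operator norm at most $2\kappa+\sqrt2\kappa^2$. So the Frobenius norm of $T$ satisfies $\|T\|_{\mathrm F}\le4\kappa^2$.

Both $|\rho|$ and $|\nabla_\eta\rho|$ are at most $b$. The row reduction of Step 3 therefore gives

$$J_F\le b^{N+1}\operatorname{vol}\Big(Q'(S+\sqrt tB+Vu)\,[\sqrt t\,I,\ VT]\Big). \tag{14}$$

Condition on $(S,\eta,B,B')$, and take $R$ from Lemma 3 for the vector $u$. Put $u_0=R^{-1}u$ and $T_0=R^{-1}T$. Then $u_0$ is a real unit vector, $u_0^TT_0=0$, and $\|T_0\|_{\mathrm F}\le8\kappa^3$. Let $f(V)$ be the vector of $m\times m$ minors of

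$$Q'(S+\sqrt tB+Vu_0)\,[\sqrt t\,I,\ VT_0].$$

It has degree at most $N$ in $V$, and the volume in (14) equals $|f(VR)|$. By Lemma 3,

$$\mathbb E_V\log|f(VR)|\le\mathbb E_V\log|f(V)|+N\log(2\kappa). \tag{15}$$

The real and imaginary parts of $T_0$ are orthogonal to $u_0$, so $VT_0$ is independent of $Vu_0$. Factor $Q'=AU$ at the point $S+\sqrt tB+Vu_0$, where $U$ has orthonormal rows and $|\det A|=J_Q$. With $H=UVT_0$, we have

$$|f(V)|^2=J_Q^2\det(tI+HH^*),\qquad \mathbb E_V\|H\|_{\mathrm F}^2=m\|T_0\|_{\mathrm F}^2.$$

The arithmetic-geometric mean inequality and Jensen's inequality give

$$\mathbb E_V\log|f(V)|\le\mathbb E_V\log J_Q(S+\sqrt tB+Vu_0)+\frac m2\log(t+64\kappa^6). \tag{16}$$

Finally, average over $B$. The vector $Vu_0+\sqrt tB$ has the law of $Gw$, where $G$ is a standard Gaussian $n\times3$ matrix and

$$w=(1,\sqrt{t/2},\,i\sqrt{t/2}),\qquad w^Tw=1,\qquad |w|^2=1+t.$$

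The minors of $Q'$ have degree at most $N-m$. A second application of Lemma 3 gives

$$\mathbb E\log J_Q(S+Gw)\le\Lambda+\frac{N-m}2\log(2+2t). \tag{17}$$

Since $t\ge1$, inequalities (12)–(17) combine to give

$$-\mathbb E\log q_V(Y')\le\Lambda+\frac N2\log t+CN .$$

Insert this and (11) into (10). The two occurrences of $\Lambda$ cancel, and (2) follows. ∎

### 3.2 CONTINUOUS TIME AND COLORED CHANNELS

Let a waveform of power at most $\mathsf P$ be received on $[0,T]$ in white Gaussian noise of two-sided density $N_0/2$. There is no bandwidth restriction. The receiver keeps $\lfloor f_sT\rfloor$ samples. Each sample is a sum of multiple Wiener–Itô integrals of the received waveform, of orders at most $D$, with square-integrable kernels fixed in advance.

Let $\mathsf C_D$ be the supremum of the rates at which some such receivers decode with vanishing error as $T\to\infty$.

**Corollary 1.** *Put $W=Df_s/2$ and $\mathsf C_{\rm Sh}=W\log(1+\mathsf P/N_0W)$. Then*

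$$c\,\mathsf C_{\rm Sh}\le\mathsf C_D\le\min\{C\,\mathsf C_{\rm Sh},\ \mathsf C_{\rm Sh}+CW\}.$$

*Proof.* Expand in an orthonormal basis and normalize the noise. Then $P=2\mathsf PT/N_0$ and $N\le2WT$.

Projecting the kernels onto the first $n$ basis functions gives front ends of the form (1). Under pure noise, their outputs converge in $L^2$ to the true samples. By Cameron–Martin absolute continuity, they converge in probability under each codeword. Lower semicontinuity carries (2) and (3) to the limit, because neither bound depends on $n$. Fano's inequality gives the upper bound.

For the lower bound, place the coordinates of Section 2.2 on orthonormal pulses inside each interval of length $1/f_s$. The result is a memoryless channel with finitely many inputs. Apply the coding theorem with an average cost constraint. ∎

Now consider $Y=Q(HS+Z)$ for a fixed matrix $H$. Let $\mathcal C_{\rm lin}(N)$ be the largest mutual information obtainable from $N$ linear samples of $HS+Z$ under $\mathbb E|S|^2\le P$.

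**Corollary 2.** *Every front end of order $D$ with $m$ outputs satisfies $I(S;Y)\le C\,\mathcal C_{\rm lin}(mD)$.*

*Proof.* The claim is immediate if $n\le N$. Otherwise, rotate so that $H$ is diagonal with entries $h_1\ge h_2\ge\cdots\ge0$. Let $X'$ be the first $N$ coordinates of $HS+Z$. Then

$$I(S;Y)\le I(S;X')+I(S;Y\mid X').$$

The first term is at most $\mathcal C_{\rm lin}(N)$.

Given $X'$, the output is a polynomial in the remaining coordinates, whose noise is still independent of the signal. Their mean signal energy is at most $h_N^2P$. By (3) and concavity, the second term is at most $CN\log(1+h_N^2P/N)$. Spreading Gaussian energy evenly over the first $N$ coordinates shows that $\mathcal C_{\rm lin}(N)\ge\frac N2\log(1+h_N^2P/N)$. ∎

### 3.3 RECONSTRUCTION OF GAUSSIAN SIGNALS

#### 3.3.1 Summary of Results

A surveillance receiver cannot choose the transmitted signal, and it is often judged by reconstruction error. The product $mD$ limits this as well.

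**Theorem 2.** *For every $n$ and every front end $Q:\mathbb R^n\to\mathbb R^m$ of order $D$,*

$$\mathbb E\,\big|\mathbb E[Z\mid Q(Z)]\big|^2\le CmD,\qquad Z\sim N(0,I_n). \tag{18}$$

*Consequently, let $U$ and $X$ be jointly Gaussian vectors of any finite dimensions. No estimator of $U$ from $Q(X)$ has smaller mean squared error than the best estimator from $\lceil CmD\rceil$ optimally chosen linear samples of $X$.*

Taking $U=X$ gives a statement about dimension reduction. A polynomial encoder with an arbitrary decoder cannot beat principal component analysis with $\lceil CmD\rceil$ components.

The theorem also has a Cramér–Rao form. The score of $Y=Q(s+Z)$ with respect to $s$ is $\mathbb E[Z\mid Y]$. So the Fisher matrix has trace at most $CmD$ at every signal $s$.

#### 3.3.2 Details

Let $\tau$ be the left side of (18), and assume $\tau>0$. Take $K$ independent copies of the system. Write $Z$, $Y$ and $g=\mathbb E[Z\mid Y]$ for the concatenated vectors. As $K\to\infty$,

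$$\mathbb E|g|^2=\mathbb E\langle Z,g\rangle=K\tau,\qquad \mathbb E\langle Z,g\rangle^2=K^2\tau^2+O(K).$$

Put $L=\lceil K\tau\rceil$. Let $S$ and $Z'$ be standard Gaussian in $\mathbb R^L$, and let $V$ be a standard Gaussian $Kn\times L$ matrix, all independent. Put $w=(S+Z')/\sqrt2$. We may realize $Z$ as $Vw/|w|$, which is independent of $w$.

Fix $V$. For each output $Y_j$, separating homogeneous terms by parity gives

$$|w|^DY_j=E_j(w)+|w|\,O_j(w),$$

where $E_j$ and $O_j$ are polynomials of degree at most $D$. So $Y$ is determined by the $E_j$, the $O_j$ and $|w|^2$. These are at most $3Km$ polynomials of degree at most $2D$ in $S+Z'$. By (3),

$$I(S;Y\mid V)\le CKN\log\Big(1+\frac L{KN}\Big). \tag{19}$$

The relative entropy of a law from the standard Gaussian is at least half the squared norm of its mean. Since $\mathbb E[S\mid w]=w/\sqrt2$, this fact and the Cauchy–Schwarz inequality give

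$$I(S;Y\mid V)\ge\frac14\,\mathbb E\big|\mathbb E[w\mid Y,V]\big|^2\ge\frac{(\mathbb E\langle w,V^Tg\rangle)^2}{4\,\mathbb E|V^Tg|^2}.$$

The numerator is $(K\tau\,\mathbb E|w|)^2\sim(K\tau)^3$. Given $w$, the restriction of $V$ to $w^\perp$ is independent of $Z$. Hence

$$\mathbb E|V^Tg|^2=\mathbb E\langle Z,g\rangle^2+(L-1)K\tau\sim2(K\tau)^2.$$

Compare with (19), divide by $KN$, and let $K\to\infty$. The result is $\tau/N\le C\log(1+\tau/N)$, which forces $\tau\le CN$. This proves (18).

For the second statement, whiten $X$ to a standard Gaussian vector $Z$. Write $\mathbb E[U\mid X]=\mathbb EU+AZ$. The variance of $U$ explained by $Q(X)$ is $\operatorname{tr}(A^TA\,\Omega)$, where $\Omega$ is the covariance of $\mathbb E[Z\mid Q(X)]$.

We have $0\preceq\Omega\preceq I$, and $\operatorname{tr}\Omega\le CN$ by (18). The explained variance is therefore at most the sum of the $\lceil CN\rceil$ largest eigenvalues of $A^TA$. Linear samples of $Z$ along the corresponding eigenvectors attain this sum. ∎

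### 3.4 THE EXACT GAIN FOR ONE SAMPLE

It remains to prove the upper bound in Theorem 1(c). Let $Q$ be a nonconstant scalar polynomial. Let $\mu(s)$ and $\sigma(s)^2>0$ be the mean and variance of $Q(s+Z)$. The Hermite expansion gives

$$\sigma(s)^2=\sum_{j=1}^D\|\nabla^j\mu(s)\|_{\mathrm F}^2/j!. \tag{20}$$

**Noise Entropy** Write $Z=Z_1\cos\theta+Z_2\sin\theta$, with $Z_1,Z_2$ independent standard Gaussian vectors and $\theta$ uniform. Apply Lemma 4 in $\theta$, conditionally on $(Z_1,Z_2)$, with $K=2D$. The differential entropy then satisfies

$$h(Q(s+Z))\ge\mathbb E\log|\nabla Q(s+Z)\cdot Z'|-C_D,$$

where $Z'$ is an independent copy of $Z$.

By the Gaussian Poincaré inequality, the polynomial inside the logarithm has $L^2$ norm at least $\sigma(s)$. Carbery and Wright [12] proved that $\Pr(|f|\le\varepsilon\|f\|_2)\le CD\varepsilon^{1/D}$ for every nonzero polynomial $f$ of degree at most $D$ in Gaussian variables. Hence

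$$h(Q(s+Z))\ge\log\sigma(s)-C_D. \tag{21}$$

**Output Range** First suppose $|S|\le a$, where $a\ge2$. Let $s_0$ minimize $\sigma$ on this ball, and let $s$ be another point of the ball.

Along the segment from $s_0$ to $s$, the derivative of $\mu$ has degree at most $2r-1$. By Hermite interpolation, it is determined by the derivatives of $\mu$ of orders $1,\dots,r$ at the two ends. Together with (20), this gives the first of the bounds

$$|\mu(s)-\mu(s_0)|\le C_Da^r\sigma(s),\qquad \sigma(s)\le C_Da^D\sigma(s_0). \tag{22}$$

The second follows from (20) and Taylor's formula at $s_0$.

By (22), the integer $j=\lfloor\log_2(\sigma(S)/\sigma(s_0))\rfloor$ takes at most $C_D\log a$ values. Given $j$, the root mean square of $Y-\mu(s_0)$ is at most $C_Da^r2^j\sigma(s_0)$. The Gaussian maximum entropy bound and (21) give

$$I(S;Y)\le H(j)+h(Y\mid j)-h(Y\mid S)\le r\log a+\log\log a+C_D .$$

**Average Energy** For general $S$, condition on the least positive integer $i$ with $|S|\le2^i$. Jensen's inequality gives $\mathbb Ei\le\frac12\log_2(4+4p)$, and $H(i)\le1+\log\mathbb Ei$. Averaging the preceding bound and adding $H(i)$ gives

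$$I(S;Y)\le\frac r2\log p+C_D\log\log p$$

for large $p$. This completes the proof of Theorem 1. ∎

## 4. FUTURE WORK

### 4.1 SHARP CONSTANTS

The constants in Theorem 1(a) and (b) do not match. For many samples, the high-SNR gain over linear sampling is located only between $\lceil D/2\rceil$ and $D$. We have also not shown that the linear dependence on $D$ in Theorem 2 is necessary.

### 4.2 LIMITED BANDWIDTH

The upper bounds hold at every downsampling factor $n/m$. The constructions need that factor to grow with the order and logarithmically with the SNR. The capacity at a small fixed downsampling factor is not determined here.

### 4.3 ADAPTIVE PROBES AND DYNAMICAL SYSTEMS

The study [1] also proposes an adaptive probe and a feedback loop with a tent-map nonlinearity. Neither is covered by our model. In these receivers the Jacobian minors need not be fixed polynomials of controlled degree, which Lemma 3 requires.

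## 5. SUMMARY

This report determined, up to absolute constant factors, the wideband Gaussian capacity of sub-Nyquist receivers with non-adaptive polynomial front ends. A front end of order $D$ sampled at rate $f_s$ is comparable to a linear front end sampled at rate $Df_s$. A memoryless polynomial followed by a filter attains this, so deliberate distortion can deliver more information than linear processing, as [1] anticipated. No choice of memory, probe strength, converter precision or digital decoder improves on it by more than a constant factor. The same product of order and sample count limits the reconstruction of Gaussian signals.
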